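# An Ergodic Theorem for Pseudomonotone Variational Inequalities in Euclidean Spaces: The Projected Gradient Method Converges or Rotates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the limiting behavior of the projected gradient method for a solvable pseudomonotone variational inequality in $\mathbb R^d$, with step sizes that are square-summable but not summable. The operator may be set-valued, with convex values, closed graph and linear growth, and it may be evaluated with unbiased noise of bounded variance. Almost surely, either the iterates converge to a solution, or their cluster set is a torus swept out by a linear group of rotations about a solution. For a continuous single-valued operator evaluated exactly, we deduce that the means of the iterates, weighted essentially by the distance travelled, converge to a solution. For such operators in finite dimension, this carries Bruck's ergodic theorem from the monotone to the pseudomonotone case, where weights fixed in advance fail. We also characterize the operators for which no averaging is needed.

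**Keywords:** pseudomonotone variational inequality; projected gradient method; ergodic theorem; pseudocontractive operator

## 1. Introduction

Equip $\mathbb R^d$ with its Euclidean inner product and norm, and let $C\subset\mathbb R^d$ be nonempty, closed and convex. We consider the variational inequality of finding $p\in C$ and $v\in f(p)$ such that

$$\langle v,x-p\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

The operator $f$ may be set-valued, and we assume the following.

- **(i)** $f$ has nonempty convex values and closed graph, and there is $b>0$ with $\|w\|\le b(1+\|x\|)$ for all $x\in C$ and $w\in f(x)$.
- **(ii)** $f$ is pseudomonotone on $C$ in the sense of Karamardian [2]: for $x,y\in C$, $w\in f(x)$ and $v\in f(y)$,
$$\langle v,x-y\rangle\ge0\ \Longrightarrow\ \langle w,x-y\rangle\ge0. \tag{2}$$
- **(iii)** The solution set $VI(C,f)$ is nonempty.

For single-valued $f$, assumption (i) means continuity and linear growth. Any continuous $f$ satisfies it after division by $\max\{1,\|f(x)\|\}$, which affects neither (ii) nor the solutions.

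The simplest method for (1) is the projected gradient rule

$$x_{n+1}=P_C[x_n-\tau_nw_n],\qquad w_n\in f(x_n). \tag{3}$$

It already fails when $f$ rotates the plane by a right angle. There are two classical remedies.

The first is to evaluate the operator a second time, as in Korpelevich's method [3] and its line-search variants [4]. Ishikawa's iteration [5] does the same for pseudocontractive operators, for which Mann's iteration can diverge [6]. Yao, Postolache and Yao [1] combined these two devices with an anchor. They obtained strong convergence in Hilbert spaces to a common solution of a pseudomonotone variational inequality and a pseudocontractive fixed point problem.

The second remedy keeps (3) and averages the iterates. Following Baillon's nonlinear ergodic theorem [7], Bruck [8] proved that for *monotone* $f$ and suitable vanishing steps, the means $\sum_{k\le n}\tau_kx_k/\sum_{k\le n}\tau_k$ converge weakly to a solution; see also [9]. The underlying geometry is described by Dafermos and Slemrod [10]: a contraction semigroup in a Hilbert space acts on its limit sets by affine isometries.

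These proofs use monotonicity in an essential way. Monotonicity inequalities can be summed, whereas (2) only compares signs. Indeed, Bruck's means can converge to a point that is not a solution (Example 1). A related failure of averaging under the Minty condition is shown in [11]. The convergence results that we know for the iterates (3) themselves need a further hypothesis, such as paramonotonicity [12] or strong pseudomonotonicity [13].

Thus [1] leaves a basic question unanswered: what does the uncorrected rule (3) do for a pseudomonotone operator, and do its iterates determine a solution? We answer this in $\mathbb R^d$, under (i)–(iii), for $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$.

1. The iterates converge to a solution, or their cluster set is the closure of an orbit of a linear rotation group about a solution. This holds almost surely under unbiased noise of bounded variance (Theorem 1). In both cases the iterates determine that solution (Corollary 1).
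2. If $f$ is single-valued and evaluated exactly, means weighted essentially by arc length converge to a solution (Theorem 2).
3. The rule (3) converges on every compact convex subset of $C$ if and only if $f$ has no planar vortex, as defined in Section 4 (Theorem 3).

No Lipschitz continuity, differentiability or nondegeneracy is assumed. We do not prove these results in infinite dimension.

The main step is a rigidity statement, Proposition 3, whose proof adapts several known ideas. The use of farthest points goes back to asymptotic centers [14], and Step 1 is in the spirit of ejective fixed point arguments [15]. The averaging over directions in Step 2 comes from the kinetic formulation of the eikonal equation [16]. Step 3 is a local form of the theorem of Bianchi, Hadjisavvas and Schaible [17] on operators $f$ for which $f$ and $-f$ are both pseudomonotone.

## 2. Preliminaries

The projection onto a nonempty closed convex set $K$ is nonexpansive and is characterized by

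$$\langle x-P_K[x],\,y-P_K[x]\rangle\le0,\quad\forall y\in K. \tag{4}$$

Exchanging $x$ and $y$ in (2) and taking the contrapositive gives

$$\langle v,x-y\rangle>0\ \Longrightarrow\ \langle w,x-y\rangle>0. \tag{5}$$

Put
$$\varphi(x,y)=\min_{w\in f(x)}\langle w,x-y\rangle .$$
By (i), $\varphi$ is lower semicontinuous and bounded on bounded sets.

We use the following terminology.

- A *trajectory* is a continuous curve $\gamma:\mathbb R\to C$ such that, for all $y\in C$ and $s<t$,
$$\|\gamma(t)-y\|^2\le\|\gamma(s)-y\|^2-2\int_s^t\varphi(\gamma(r),y)\,dr. \tag{6}$$
- A nonempty compact set $M\subset C$ is *invariant* if each of its points lies on a trajectory contained in $M$.
- An invariant set is *minimal* if it has no proper invariant subset.

If $p\in VI(C,f)$, then $\varphi(p,\cdot)\le0$ on $C$, so $\{p\}$ is invariant.

**Lemma 1** (Kakutani [18]). *A set-valued self-map of a nonempty compact convex subset of a Euclidean space, with closed graph and nonempty convex values, has a fixed point.*

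**Lemma 2** ([19]). *Let $D_n\ge0$ be adapted to a filtration $(\mathcal F_n)$. Suppose that $\mathbb E[D_{n+1}\mid\mathcal F_n]\le(1+a_n)D_n+a_n$, where $a_n\ge0$ and $\sum a_n<\infty$. Then $D_n$ converges almost surely to a finite limit.*

**Lemma 3.** *Let $E$ be a Euclidean space of dimension $m\ge2$. Suppose that each $u\in E\setminus\{0\}$ is assigned a linear hyperplane $u^\circ$ containing $u$, and that $u'\in u^\circ$ if and only if $u\in u'^\circ$. Then there is an invertible skew-symmetric $A:E\to E$ with $u^\circ=(Au)^\perp$ for all $u\neq0$.*

**Proof.** If $m=2$, then $u^\circ=\mathbb Ru$, and a rotation by a right angle will do. Let $m\ge3$. For a subspace $W$ put
$$W^\circ=\{0\}\cup\{u\ne0:W\subset u^\circ\}.$$
By symmetry, $(W+\mathbb Ru)^\circ=W^\circ\cap u^\circ$. Also $\{0\}^\circ=E$ and $E^\circ=\{0\}$. Along a complete flag, the dimension of $W^\circ$ therefore drops by at most one at each step, and hence by exactly one. Thus $\dim W^\circ=m-\dim W$, and the inclusion $W\subset W^{\circ\circ}$ is an equality.

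So $W\mapsto(W^\circ)^\perp$ is an automorphism of the lattice of subspaces. By the fundamental theorem of projective geometry [20], every such automorphism of a real space of dimension at least three is induced by an invertible linear map $A$. Finally, $u\in u^\circ$ gives $\langle Au,u\rangle=0$. □

**Lemma 4.**

- (a) *The trajectories contained in a given compact set have a common Lipschitz constant and form a compact set for locally uniform convergence.*
- (b) *For a bounded trajectory, the closure of its range and its set of cluster points at $+\infty$ are invariant.*
- (c) *Let $\gamma$ be a trajectory, $y\in C$ and $v\in f(y)$. If $\langle v,\gamma(t_0)-y\rangle>0$, then $\|\gamma(t)-y\|$ is strictly decreasing near $t_0$.*

**Proof.** (a) Let $\beta$ bound $f$ on the compact set, and put $\Delta=\max_{s\le r\le t}\|\gamma(r)-\gamma(s)\|$. Taking $y=\gamma(s)$ in (6) gives $\Delta^2\le2\beta(t-s)\Delta$. So $\gamma$ is $2\beta$-Lipschitz. Compactness follows from the Arzelà–Ascoli theorem, since (6) passes to limits by Fatou's lemma.

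(b) Apply (a) to the time translates of the trajectory.

(c) By (5), $\varphi(\gamma(t_0),y)>0$. By lower semicontinuity this remains true near $t_0$. Now use (6). □

## 3. Main Results

Throughout this section, $C\subset\mathbb R^d$ and $f$ satisfy (i)–(iii).

> **Algorithm 1: Projected gradient method with length-weighted means.**
>
> **Step 1.** Choose $x_0\in C$ and positive numbers $\tau_n$. Write $t_n=\sum_{k<n}\tau_k$. Set $n=0$.
>
> **Step 2.** Take $w_n\in f(x_n)$, observed with an error $\xi_n$, and compute
> $$x_{n+1}=P_C[x_n-\tau_n(w_n+\xi_n)].$$
>
> **Step 3.** Compute
> $$\omega_n=\|x_{n+1}-x_n\|+\frac{\tau_n}{1+t_n},\qquad z_n=\frac{\sum_{k\le n}\omega_kx_k}{\sum_{k\le n}\omega_k}.$$
>
> **Step 4.** Increase $n$ by one and go to Step 2.

**Remark 1.** Each iteration uses one evaluation of $f$ and one projection. The second term of $\omega_n$ only ensures that $\sum\omega_n=\infty$ when the iterates travel a finite distance.

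We first describe the minimal sets. We then show that the cluster set of $\{x_n\}$ is one of them.

**Proposition 1.** *Let $M$ be invariant and $y\in C$. If $x$ is a point of $M$ nearest to $y$, or farthest from $y$, then $\langle v,x-y\rangle\le0$ for all $v\in f(y)$.*

**Proof.** Take a trajectory in $M$ with $\gamma(0)=x$. If the inequality fails, $\|\gamma(t)-y\|$ is strictly decreasing near $0$ by Lemma 4(c). Then $x$ is neither nearest nor farthest. □

**Proposition 2.** *Let $M$ be minimal and $K=\operatorname{conv}M$. There is $p\in K\cap VI(C,f)$ such that:*

- (a) *$M$ lies on a sphere, possibly of radius zero, centered at $p$;*
- (b) *$p$ is the only point $q\in K$ such that $\varphi(x,q)\ge0$ for all $x\in M$.*

We call $p$ the *center* of $M$.

**Proof.** Let $C_1=\{y\in C:\operatorname{dist}(y,K)\le1\}$, and let $V$ be a closed ball about $0$, of radius $\beta>0$, containing $f(C_1)$. Let $N(y)$ be the convex hull of the points of $M$ farthest from $y$. By Lemma 1, the map
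$$(y,z,v)\mapsto\{P_C[z-v/\beta]\}\times N(y)\times f(y)$$
has a fixed point in $C_1\times K\times V$. At this point, (4) and Proposition 1 give
$$\beta\|z-y\|^2\le\langle v,z-y\rangle\le0 .$$
So $y=z\in K$ and $y=P_C[y-v/\beta]$. Hence $p:=y$ belongs to $K\cap VI(C,f)$. By (2),
$$\varphi(x,p)\ge0,\quad\forall x\in C. \tag{7}$$

Now let $q\in K$ satisfy $\varphi(\cdot,q)\ge0$ on $M$. By (6), the distance to $q$ is nonincreasing along a trajectory in $M$. It is therefore constant on the cluster set of that trajectory at $+\infty$, which equals $M$ by Lemma 4(b). Taking $q=p$ proves (a).

For general $q$, subtracting the two squared distances shows that $\langle\cdot,p-q\rangle$ is constant on $M$, and hence on $K$. Since $p,q\in K$, we get $q=p$. □

**Proposition 3.** *Let $M$ be a minimal set with more than one point. Let $p$ be its center and $E=\operatorname{span}(M-p)$. There is an invertible skew-symmetric $A:E\to E$ with the following properties.*

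- (a) *For some open ball $B$ of $E$ about $0$, we have $p+B\subset\operatorname{conv}M$ and*
$$P_Ef(p+y)\subset\{\lambda Ay:\lambda>0\},\quad\forall y\in B\setminus\{0\}. \tag{8}$$
- (b) *For every $u\in M-p$, the set $M$ is the closure of $\{p+\exp(sA)u:s\in\mathbb R\}$.*
- (c) *Every trajectory in $M$ satisfies $\dot\gamma=-\|\dot\gamma\|A(\gamma-p)$ almost everywhere. Moreover, there is $\ell>0$ such that every trajectory in $M$ has length at least $\ell$ on every time interval of length one.*

**Proof.** Translate so that $p=0$. Then $K=\operatorname{conv}M$ has nonempty interior in $E$. Interiors, balls and gradients below are relative to $E$.

We have $\dim E\ge2$. Otherwise $M$ would consist of two points, its trajectories would be constant, and it would not be minimal. By (2) and Proposition 2(b),
$$P_Ev\ne0,\quad\forall y\in K\setminus\{0\},\ v\in f(y). \tag{9}$$

For $u\in E$ put
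$$h(u)=\max_{z\in K}\langle z,u\rangle,\qquad G(u)=\{z\in K:\langle z,u\rangle=h(u)\}.$$
Since $M$ lies on a sphere about $0$, the set $G(y)$ is the convex hull of the points of $M$ nearest to $y$. Proposition 1 gives
$$\langle v,z-y\rangle\le0,\quad\forall y\in K,\ v\in f(y),\ z\in G(y). \tag{10}$$

**Step 1. The center is an interior point of $K$.**

Suppose not. The cone $K^*=\{u\in E:\langle u,x\rangle\ge0\ \forall x\in K\}$ meets $\operatorname{int}K$. Indeed, otherwise separation gives $a\in E\setminus\{0\}$ with $\langle a,\cdot\rangle\le0$ on $K^*$ and $\langle a,\cdot\rangle\ge0$ on $K$. Then $a\in K^*$ and $\|a\|^2\le0$, which is absurd.

Choose $u_0\in K^*\cap\operatorname{int}K$, so that $u_0\ne0$. Let the closed ball of radius $c>0$ about $u_0$ lie in $K$. For $y\in K$ and $\delta>0$, the vector $u=y+\delta u_0$ satisfies $\langle u_0,u\rangle>0$. Hence $u\ne0$ and
$$h(u)\ge\langle u_0,u\rangle+c\|u\|\ge c\|u\|.$$
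It follows that every point of $G(y+\delta u_0)$ has norm at least $c$.

Put $\theta(y)=\min\{1,\|y\|/c\}$, and let $V$ be a closed ball of $\mathbb R^d$ containing $f(K)$. By Lemma 1, the map
$$(y,z,v)\mapsto\big\{P_K[y-\theta(y)v+(1-\theta(y))(z-y)]\big\}\times G(y+\delta u_0)\times f(y)$$
has a fixed point in $K\times K\times V$. Let $\delta\to0$ along a sequence for which these fixed points converge. We obtain $y\in K$, $z\in G(y)$ and $v\in f(y)$ with $\|z\|\ge c$ and
$$(1-\theta(y))\langle z-y,x-y\rangle\le\theta(y)\langle v,x-y\rangle,\quad\forall x\in K. \tag{11}$$

If $\theta(y)<1$, then (10) and (11) with $x=z$ give $y=z$. This contradicts $\|y\|<c\le\|z\|$.

If $\theta(y)=1$, then (11), (2) and Proposition 2(b) give $y=0$. This contradicts $\|y\|\ge c$.

**Step 2. Near the center, $-f$ is pseudomonotone as well.**

We show that there is an open ball $B\subset K$ about $0$ such that, for $y,y'\in B\setminus\{0\}$, $v\in f(y)$ and $v'\in f(y')$,
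$$\langle v,y'-y\rangle\le0\ \Longrightarrow\ \langle v',y'-y\rangle\le0. \tag{12}$$

By Step 1, a closed ball of some radius $\rho>0$ about $0$ lies in $K$. Thus $h(y)\ge\rho\|y\|$. Define
$$\zeta(y)=\max\Big\{0,\ \frac{\rho^2}{4}-h(y)+\frac{\|y\|^2}{2}\Big\}\quad\text{for }\|y\|\le\rho,$$
and $\zeta=0$ elsewhere in $E$. This function vanishes for $\|y\|\ge\rho/2$, so it is Lipschitz on $E$. Choose $B$ so that $\zeta\ge\rho^2/8$ on $B$.

Let $F(y)$ be the element of least norm in $P_Ef(y)$. This is a Borel function on $K$, nonzero for $y\neq0$ by (9). Almost everywhere, $\nabla\zeta(y)$ equals $0$ or $y-\nabla h(y)$, and $\nabla h(y)\in G(y)$. Hence (10) gives
$$\langle F(y),\nabla\zeta(y)\rangle\ge0\quad\text{for almost every }y\in K. \tag{13}$$

For $e$ in the unit sphere $\mathbb S$ of $E$, put
$$\chi_e(y)=\operatorname{sgn}\langle F(y),e\rangle,\qquad I(e)=\int_K\chi_e(y)\langle\nabla\zeta(y),e\rangle\,dy .$$
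By (2) and (5), $\chi_e$ is nondecreasing along every segment of $K$ with direction $e$. On such a line, integration by parts gives
$$\int\chi_e\,\zeta'=-\int\zeta\,d\chi_e\le0. \tag{14}$$
So $I(e)\le0$ by Fubini's theorem.

On the other hand, by rotational symmetry there is $\kappa>0$ such that
$$\int_{\mathbb S}\operatorname{sgn}\langle a,e\rangle\,e\,de=\kappa\frac{a}{\|a\|},\quad\forall a\in E\setminus\{0\}.$$
Together with (13), this yields
$$\int_{\mathbb S}I(e)\,de=\kappa\int_K\frac{\langle F(y),\nabla\zeta(y)\rangle}{\|F(y)\|}\,dy\ge0 .$$
Therefore
$$I(e)=0\quad\text{for almost every }e\in\mathbb S. \tag{15}$$

Let $U^\pm$ be the set of pairs $(x,e)\in B\times\mathbb S$ such that $\pm\langle w,e\rangle>0$ for all $w\in f(x)$. Both sets are open by (i).

Suppose that (12) fails, and put $e_0=(y'-y)/\|y'-y\|$. By (5), $(y+se_0,e_0)\in U^+$ for some $s$ slightly larger than $\|y'-y\|$. Since $\langle v,e_0\rangle\le0$ and $P_Ev\ne0$, there is $e_1\in\mathbb S$ near $e_0$ with
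$$\langle v,e_1\rangle<0\quad\text{and}\quad(y+se_1,e_1)\in U^+.$$
By (5) again, $(y-\eta e_1,e_1)\in U^-$ for a small $\eta>0$.

Consequently, $\chi_e(x-\eta e)=-1$ and $\chi_e(x+se)=1$ for all $x$ near $y$ and all $e$ near $e_1$. On each of these lines the integral (14) is at most $-\rho^2/4$. So $I(e)<0$ for all $e$ near $e_1$, contrary to (15).

**Step 3. Proof of (a).**

Let $y\in B\setminus\{0\}$. By (7), every $v\in f(-y)$ satisfies $\langle v,2y\rangle\le0$. Applying (12) to the pair $(-y,y)$, and then (7) at $y$, we find
$$\langle v,y\rangle=0,\quad\forall v\in f(y).$$
Hence (2) and (12) show that, for $y,y'\in B\setminus\{0\}$ and all $v\in f(y)$, $v'\in f(y')$,
$$\langle v,y'\rangle=0\iff\langle v',y\rangle=0. \tag{16}$$

For $u\in E\setminus\{0\}$, choose a nonzero multiple $y\in B$ of $u$ and $v\in f(y)$, and put $u^\circ=E\cap v^\perp$. This is a hyperplane by (9), and it contains $u$. By (16), it does not depend on the choices, and the symmetry required in Lemma 3 holds.

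So there is an invertible skew-symmetric $A$ such that every element of $P_Ef(y)$ is a nonzero multiple of $Ay$. For fixed $y$, these multiples have the same sign, because $f(y)$ is convex. The sign is locally constant by (i), and $B\setminus\{0\}$ is connected. Replacing $A$ by $-A$ if necessary, we obtain (8).

**Step 4. Proof of (b) and (c).**

Let $\gamma$ be a trajectory in $M$, differentiable at $t$, and put $x=\gamma(t)$. Then $\dot\gamma(t)\in E$ and $\langle\dot\gamma(t),x\rangle=0$.

If $y\in B$ and $\langle Ay,x\rangle>0$, then (8) gives $\langle v,x-y\rangle>0$ for $v\in f(y)$. Lemma 4(c) then gives $\langle\dot\gamma(t),y\rangle\ge0$. So $\langle\dot\gamma(t),\cdot\rangle$ is nonnegative on the half-space $\{y\in E:\langle y,-Ax\rangle>0\}$. This means that
$$\dot\gamma(t)=-\lambda(t)A\gamma(t),\qquad\lambda(t)=\frac{\|\dot\gamma(t)\|}{\|A\gamma(t)\|}.$$
The function $\lambda$ is bounded, so $\gamma(t)=\exp(-\Lambda(t)A)\gamma(0)$ with $\Lambda(t)=\int_0^t\lambda$.

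Suppose that no $\ell$ as in (c) exists. By Lemma 4(a) and the lower semicontinuity of length, some trajectory in $M$ is equal to a constant $q$ on $[0,1]$. Then $\varphi(q,\cdot)\le0$ on $C$ by (6), so $\varphi(\cdot,q)\ge0$ by (2). Proposition 2(b) gives $q=0$, which is impossible since $0\notin M$.

It follows that $\Lambda(\mathbb R)=\mathbb R$. Lemma 4(b) and minimality now give (b). In particular, $\|Au\|$ is constant on $M$. Multiplying $A$ by a positive number, we make this constant equal to one, which gives (c). □

We can now describe the iterates.

**Theorem 1.** *Let $C\subset\mathbb R^d$ and $f$ satisfy (i)–(iii). Assume that:*

- **(C1)** *$\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$;*
- **(C2)** *for a filtration $(\mathcal F_n)$, the vectors $x_n,w_n$ are $\mathcal F_n$-measurable, $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2$ for a constant $\sigma$.*

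*Let $\Omega$ be the set of cluster points of the sequence $\{x_n\}$ of Algorithm 1. Almost surely, $\{x_n\}$ is bounded, $\Omega$ is a minimal set with a center $p\in VI(C,f)$, and exactly one of the following holds.*

- (a) *$x_n\to p$.*
- (b) *There are a subspace $E$, a nonzero $u\in E$ and an invertible skew-symmetric $A:E\to E$ such that $\Omega$ is the torus*
$$\Omega=\overline{\{p+\exp(sA)u:s\in\mathbb R\}}.$$
*Moreover, (8) holds on a ball $B$ of $E$ about $0$ with $p+B\subset C$.*

**Proof.** For $y\in C$, nonexpansiveness of $P_C$ gives
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\tau_n\langle w_n+\xi_n,x_n-y\rangle+\tau_n^2\|w_n+\xi_n\|^2. \tag{17}$$

**Step 1. Almost surely, $\operatorname{dist}(x_n,M)$ converges for every invariant $M$.**

Fix $M$ and put $D_n=\operatorname{dist}(x_n,M)^2$. In (17), let $y$ be a Borel choice of a point of $M$ nearest to $x_n$. Proposition 1 gives $\langle w_n,x_n-y\rangle\ge0$. Hence, by (i) and (C2),
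$$\mathbb E[D_{n+1}\mid\mathcal F_n]\le D_n+\tau_n^2(\|w_n\|^2+\sigma^2)\le D_n+c_M\tau_n^2(1+D_n)$$
for a constant $c_M$. By Lemma 2, $D_n$ converges almost surely.

The family of invariant sets is separable in the Hausdorff metric, and $\operatorname{dist}(x,M)$ is $1$-Lipschitz in $M$. So almost surely the convergence holds for all $M$ simultaneously. Taking for $M$ a single solution shows that $\{x_n\}$ is bounded.

**Step 2. Almost surely, $\Omega$ is invariant.**

By (C1), (C2) and Step 1, the series
$$\sum\tau_k\xi_k,\qquad\sum\tau_k\langle\xi_k,x_k\rangle,\qquad\sum\tau_k^2\|w_k+\xi_k\|^2$$
converge almost surely. The first two do so because they are martingale series with summable conditional variances. Fix an outcome for which this and Step 1 hold. Then $x_{n+1}-x_n\to0$.

Summing (17), we find $\varepsilon_n\to0$ such that, for all $m>n$ and $y\in C$,
$$\|x_m-y\|^2\le\|x_n-y\|^2-2\sum_{k=n}^{m-1}\tau_k\varphi(x_k,y)+\varepsilon_n(1+\|y\|). \tag{18}$$
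Let $\beta=\sup_k\|w_k\|$. Taking $y=x_n$ and arguing as in Lemma 4(a), we obtain
$$\|x_m-x_n\|\le2\beta(t_m-t_n)+\sqrt{\varepsilon_n(1+\|x_n\|)}.$$

Let $X$ be the piecewise affine curve with $X(t_n)=x_n$. The last estimate shows that $X$ is uniformly continuous. Hence every sequence $s_k\to\infty$ has a subsequence along which
$$X(s_k+\cdot)\to\gamma\quad\text{locally uniformly on }\mathbb R. \tag{19}$$
The curve $\gamma$ lies in $\Omega$, and it is a trajectory by (18) and Fatou's lemma. If $x_{n_k}\to x$, the choice $s_k=t_{n_k}$ gives $\gamma(0)=x$. So $\Omega$ is invariant.

**Step 3. $\Omega$ is minimal.**

Let $M\subset\Omega$ be invariant. The limit of $\operatorname{dist}(x_n,M)$ exists by Step 1, and it is zero because $M$ contains a cluster point. So $M=\Omega$.

Proposition 2 now supplies $p$. If $\Omega$ is a single point, then (a) holds. Otherwise Proposition 3 gives (b). □

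The next result is the ergodic theorem.

**Theorem 2.** *Let $C\subset\mathbb R^d$, and let $f$ be single-valued and satisfy (i)–(iii). Assume (C1) and $\xi_n=0$ for all $n$. Then the means $z_n$ of Algorithm 1 converge to the point $p\in VI(C,f)$ of Theorem 1.*

**Proof.** We have $\sum\omega_n\ge\int_0^\infty dt/(1+t)=\infty$. This settles case (a) of Theorem 1. In case (b), translate so that $p=0$, and take $E$, $A$ and $\ell$ from Proposition 3.

**Step 1. In (19), the derivatives converge in $L^2(0,1)$.**

On $(t_n,t_{n+1})$ we have $\dot X=(x_{n+1}-x_n)/\tau_n$. Inequality (4), tested with $x_n$, gives
$$\|\dot X\|^2\le-\langle f(x_n),\dot X\rangle. \tag{20}$$
So $\dot X$ is bounded, and $\dot X(s_k+\cdot)$ converges weakly to $\dot\gamma$ in $L^2(0,1)$.

Since $f$ is continuous, (6) gives, wherever $\gamma$ is differentiable,
$$\langle\dot\gamma(t)+f(\gamma(t)),\,y-\gamma(t)\rangle\ge0,\quad\forall y\in C.$$
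Take $y=\gamma(t\pm\delta)$, divide by $\delta$ and let $\delta\downarrow0$. This yields $\|\dot\gamma\|^2=-\langle f(\gamma),\dot\gamma\rangle$. From (20) we now obtain
$$\limsup_{k\to\infty}\int_0^1\|\dot X(s_k+t)\|^2dt\le-\int_0^1\langle f(\gamma),\dot\gamma\rangle\,dt=\int_0^1\|\dot\gamma\|^2dt .$$
Hence the weak convergence is strong.

**Step 2. $z_n\to0$.**

Put
$$R=\|\dot X\|X+A^{-1}P_E\dot X .$$
By Proposition 3(c), every limit curve in (19) satisfies $\|\dot\gamma\|\gamma+A^{-1}\dot\gamma=0$ and $\int_0^1\|\dot\gamma\|\ge\ell$. Since the sequence $s_k\to\infty$ was arbitrary, Step 1 gives
$$\lim_{s\to\infty}\int_s^{s+1}\|R\|=0,\qquad\liminf_{s\to\infty}\int_s^{s+1}\|\dot X\|\ge\ell .$$
The second relation shows that $\sum_{k<n}\omega_k\ge\ell t_n/2$ for large $n$. The first shows that
$$\sum_{k<n}\|x_{k+1}-x_k\|\,\frac{x_k+x_{k+1}}2=\int_0^{t_n}\|\dot X\|X=\int_0^{t_n}R-A^{-1}P_E(x_n-x_0)=o(t_n).$$
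Furthermore, $\sum\|x_{k+1}-x_k\|^2<\infty$ and $\sum_{k<n}\tau_k/(1+t_k)=o(t_n)$. Therefore $\sum_{k<n}\omega_kx_k=o(t_n)$, and $z_n\to0$. □

The dependence of the weights on the iterates cannot be removed.

**Example 1.** Let $C$ be the closed unit disc of $\mathbb R^2$, let $J$ be the counterclockwise rotation by a right angle, and put
$$f(x)=-\frac{Jx}{2+x^{(1)}},$$
where $x^{(1)}$ is the first coordinate. This operator is Lipschitz. It is pseudomonotone, being a positive multiple of a monotone operator, and its only solution is $0$.

Assume (C1), $\xi_n=0$ and $\|x_0\|=1$. Then $x_n=(\cos\vartheta_n,\sin\vartheta_n)$, where
$$\vartheta_{n+1}=\vartheta_n+\arctan\frac{\tau_n}{2+\cos\vartheta_n}.$$
The phase $\psi_n=2\vartheta_n+\sin\vartheta_n$ satisfies $\psi_{n+1}=\psi_n+\tau_n+O(\tau_n^2)$. So $\psi_n-t_n$ converges, uniformly in $\vartheta_0$, to a limit $\Psi(\vartheta_0)$. Also, $x_n^{(1)}$ is a smooth $4\pi$-periodic function of $\psi_n$ whose mean is
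$$\frac1{4\pi}\int_0^{2\pi}\cos\vartheta\,(2+\cos\vartheta)\,d\vartheta=\frac14 .$$
Hence the first coordinate of Bruck's means tends to $1/4$. In the same way, the second tends to $0$.

The function $\Psi$ is continuous and $\Psi(\vartheta_0+2\pi)=\Psi(\vartheta_0)+4\pi$, so it is onto. Choose $m$ starting points with limiting phases $4\pi j/m$, $1\le j\le m$. If $m$ is large, the average of $x_n^{(1)}$ over these runs exceeds $1/8$ for all large $n$. Thus, for any nonnegative weights with divergent sum that are fixed in advance, the means of at least one run fail to converge to the solution.

For set-valued or noisy operators, the solution can be recovered as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, let $c_n$ be the center of the smallest closed ball containing $Q_n=\{x_k:t_n/2\le t_k\le t_n\}$. Then $c_n\to p\in VI(C,f)$ almost surely.*

**Proof.** Apply (19) along subsequences of $s_n=3t_n/4$. Every limit trajectory has dense range in $\Omega$, by minimality. Since also $\operatorname{dist}(x_k,\Omega)\to0$, we get $Q_n\to\Omega$ in the Hausdorff metric. So each cluster point $c$ of $\{c_n\}$ is the center of a smallest ball containing $\Omega$.

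By Proposition 2, $\Omega$ lies on a sphere of some radius $r$ about $p$, and $p=\sum\lambda_iy_i$ is a convex combination of points $y_i\in\Omega$. The identity $\sum\lambda_i\|y_i-c\|^2=r^2+\|c-p\|^2$ forces $c=p$. □

## 4. Applications

Let $D\subset C$ be a closed two-dimensional disc of positive radius, with center $p$, and put $L=\operatorname{span}(D-p)$. We call $D$ a *vortex* of $f$ if
$$P_Lf(y)\subset\{\lambda J(y-p):\lambda>0\},\quad\forall y\in D\setminus\{p\},$$
where $J$ is one of the two rotations of $L$ by a right angle.

**Theorem 3.** *Let $C\subset\mathbb R^d$ and $f$ satisfy (i) and (ii), and assume (C1).*

- (a) *Suppose that (iii) and (C2) hold and that no vortex is centered at a point of $VI(C,f)$. Then $\{x_n\}$ converges almost surely to a solution.*
- (b) *The rule (3), with $C$ replaced by $C'$, converges for every nonempty compact convex $C'\subset C$ and every $x_0\in C'$ if and only if $f$ has no vortex.*

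**Proof.** (a) In case (b) of Theorem 1, the invertible skew-symmetric map $A$ has an invariant plane $L$ on which it is a positive multiple of a rotation by a right angle. By (8), a small disc about $p$ in $p+L$ is then a vortex. So that case is excluded.

(b) Lemma 1 gives $VI(C',f)\ne\emptyset$. Hence the absence of vortices implies convergence, by (a).

Conversely, let $D$ be a vortex, and take $C'=D$ and $x_0\ne p$. We have $x_{n+1}=P_D[x_n-\tau_nP_Lw_n]$, and $P_Lw_n$ is orthogonal to $x_n-p$. So $\|x_n-p\|$ is nondecreasing. If $\{x_n\}$ converged, its limit would be a solution $y\ne p$ by Theorem 1. However, the point $x=p-J(y-p)\in D$ satisfies $\langle v,x-y\rangle<0$ for every $v\in f(y)$, a contradiction. □

Recall that $T:C\to C$ is pseudocontractive exactly when $I-T$ is monotone.

**Corollary 2.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Let $T:C\to C$ be continuous with $I-T$ pseudomonotone, as is the case for continuous pseudocontractive $T$. Assume (C1) and $\tau_n\le1$, and consider Mann's iteration*
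$$x_{n+1}=(1-\tau_n)x_n+\tau_nTx_n .$$
*Its means $z_n$ converge to a fixed point of $T$. If $I-T$ has no vortex centered at a fixed point, then $\{x_n\}$ itself converges to a fixed point.*

**Proof.** For $f=I-T$, we have $VI(C,f)=Fix(T)\neq\emptyset$, and Mann's iteration coincides with (3). Apply Theorems 2 and 3. □

**Remark 2.** In the counterexample of Chidume and Mutangadura [6], $T-I$ is a rotation by a right angle near the origin. Corollary 2 shows that, in finite dimension and under (C1), every such counterexample must contain a vortex. For pseudocontractive $T$, ergodic convergence with the weights $\tau_n$ is already contained in [8].

**Remark 3.** At two opposite points $y,y'$ of a vortex of a single-valued operator, $f(y)$ and $f(y')$ are orthogonal to $y-y'$ but are not positive multiples of each other. Hence strictly pseudomonotone, paramonotone and pseudomonotone$_*$ operators [21] have no vortex, and Theorem 3(a) covers all of them. By Theorem 3(b), no weaker condition on a pseudomonotone operator works for all compact convex constraint sets.

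**Remark 4.** For Lipschitz pseudomonotone operators observed with noise, almost sure convergence of extragradient methods was proved in [22] under additional strictness or sharpness conditions, and in [23] with growing sample sizes. Corollary 1 uses one sample per iteration and needs neither Lipschitz continuity nor such conditions. However, it stores past iterates and gives no rate.

**Remark 5.** Unlike [1], we treat a single variational inequality or fixed point problem in finite dimension. Besides compactness, the dimension enters through the interior point in Step 1 of Proposition 3 and the integration in Step 2. Whether Theorem 2 holds with weak convergence in every Hilbert space remains open.
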